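# A Short Convergence Proof for the State Solutions of a Neurodynamic Approach to Nonsmooth Quaternion Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Li, Luan, Qin, and Feng introduced a quaternion-valued neurodynamic approach (QNA) with adaptive penalties for nonsmooth convex quaternion distributed optimization problems (QDOPs). Their main theorem says that the state solution converges to an equilibrium whose primal part is optimal. This paper gives a short proof of that theorem for solvable problems satisfying Slater's condition over an undirected connected graph. The switching time of the QNA is understood as the last entrance time into the affine constraint set. The proof uses one inequality at three comparison points and differentiates only squared distances. The accompanying claim that a state solution exists from every initial point is false in general: an example has no state solution, and has an unbounded trajectory for every finite switching time. Existence and convergence from every initial point are proved when the local equality constraints have a common kernel, or when the consensus term of the QNA is projected.

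**INDEX TERMS** Adaptive penalty, augmented Lagrangian, differential inclusion, multi-agent system, quaternion distributed optimization, saddle point.

## I. INTRODUCTION

Quaternion variables keep the components of three- and four-dimensional data together, which is useful in color imaging and attitude estimation. When the data are shared among $N$ agents, one is led to the QDOP

$$
\min_{x\in\mathbb H^n}\ \sum_{i=1}^N g_i(x)\qquad \text{s.t.}\quad h_i(x)\le 0,\quad D_ix=d_i,\quad i=1,\dots,N. \tag{1}
$$

Here $g_i$ and the components $h_{ik}$ of $h_i$ are real-valued convex functions, $D_i\in\mathbb H^{s_i\times n}$, and $d_i\in\mathbb H^{s_i}$. The QNAs in [2] and [3] treat constraints by penalties whose size must be estimated beforehand. Li, Luan, Qin, and Feng [1] let each agent adapt its own penalty, a device also studied for real variables in [4]. Their main result [1, Theorem 22] asserts convergence without smoothness or strict convexity.

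Such dynamics descend from the saddle-point flows of Arrow, Hurwicz, and Uzawa [5]. The distance to a saddle point does not increase along these flows, so the difficulty is to show that some cluster point is a saddle point. Strict convexity suffices [6]. Without it, Hauswirth *et al.* [7] analyze the zero-dissipation set of a differentiable augmented Lagrangian. The closest nonsmooth proofs are those of Zeng, Yi, and Hong [8] and of Cortés and Niederländer [9], for related flows. Both add the Lagrangian to a squared distance and differentiate the sum by nonsmooth calculus. The argument of [1] follows this pattern, and also uses an exact penalty theorem and an invariance principle.

The contributions of this paper are as follows.

- Theorem 12 proves [1, Theorem 22] for every state solution, including convergence of the penalty and auxiliary variables. It assumes convexity, solvability, Slater's condition, and an undirected connected graph, and takes the switch to occur at the last entrance into the affine constraint set. The proof needs no second Lyapunov function, nonsmooth chain rule, or invariance principle, and it uses no result of [1].
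- Example 16 shows that the existence assertion of [1, Theorem 21] can fail under the hypotheses of [1]. It also shows that the convergence theorem would be false if the switch occurred at the first entrance.
- Theorem 15 gives existence and convergence from every initial point under the same assumptions, provided that the $D_i$ have a common kernel or that one term of the QNA is projected.

The individual tools are classical. Inequality (9) below is the usual gap inequality for saddle-point flows. Averaging such inequalities in time is the method of the ergodic theory of monotone flows [10], [11]. Passing from averages to limits by slow variation is a Tauberian idea [12], and centering the distance at a cluster point is the Fejér–Opial argument [13], also used in [1] and [8]. The simplification comes from combining them: slow variation of the *dual* variables is enough, and it follows from the gap inequality itself.

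Section II collects the standard facts used later. Section III introduces the Lagrangian, and Section IV proves the theorems. Section V presents the example, and Section VI concludes.

## II. PRELIMINARIES

### A. NOTATIONS AND GRAPH THEORY

The symbol $\mathrm{col}(\cdot)$ stacks vectors, and inequalities between real vectors hold componentwise. Let $L_{\mathcal G}$ be the Laplacian of the communication graph $\mathcal G$ on $\{1,\dots,N\}$, and put $L=L_{\mathcal G}\otimes I_n$. If $\mathcal G$ is undirected, then $L$ is self-adjoint and positive semidefinite, so $\|Lp\|^2\le\|L\|\langle p,Lp\rangle$. If $\mathcal G$ is also connected, then $Lp=0$ exactly when the $N$ blocks of $p$ are equal.

### B. QUATERNION ALGEBRA ANALYSIS

Let $\mathcal R$ denote the real part and $(\cdot)^{\mathrm H}$ the conjugate transpose. With $\langle p,q\rangle=\mathcal R(p^{\mathrm H}q)$, the space $\mathbb H^n$ is the Euclidean space $\mathbb R^{4n}$. A quaternion matrix $A$ acts as a real-linear map with adjoint $A^{\mathrm H}$. The norm $\|\cdot\|_1$ sums the absolute values of the real coordinates. Nothing else about quaternions is needed.

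### C. NECESSARY DEFINITIONS AND LEMMAS

All spaces in this subsection are finite-dimensional and Euclidean.

*Definition 1:* The subdifferential of a real-valued convex function $f$ is
$$\partial f(p)=\{\xi: f(q)-f(p)\ge\langle \xi,q-p\rangle\ \text{for all } q\}.$$

This is the description in [1, Proposition 10], on which the proofs of [1] rely; see also Appendix B.

*Lemma 2 ([14, §§10, 23, 24, 27]):* A real-valued convex function $f$ is Lipschitz on bounded sets. The map $\partial f$ has nonempty compact convex values and a closed graph, and is bounded on bounded sets. Subdifferentials of such functions are additive. A point of an affine set minimizes $f$ on that set if and only if some subgradient at the point is orthogonal to the direction space of the set.

*Lemma 3 (Lagrange multipliers, [14, Theorem 28.2]):* Let $f_0,\dots,f_m$ be real-valued convex functions and let $A$ be an affine map. Suppose that
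$$f^*=\inf\{f_0(p): A(p)=0,\ f_k(p)\le0\ \text{for } k\ge1\}$$
is finite, and that some feasible point satisfies all the inequalities strictly. Then there are $\lambda_k\ge0$ and a vector $\nu$ such that $f_0(p)+\sum_{k\ge1}\lambda_kf_k(p)+\langle\nu,A(p)\rangle\ge f^*$ for all $p$.

*Lemma 4 (Barbalat, [15, Lemma 8.2]):* A nonnegative, Lipschitz, integrable function on $[t_0,\infty)$ tends to zero.

The last lemma is used only to construct solutions.

*Lemma 5 ([16, §7]):* Let $F$ be an everywhere defined, locally bounded set-valued map with a closed graph and nonempty compact convex values. Then $\dot x\in F(x)$ has a local absolutely continuous solution from every point. A maximal solution is either global or unbounded on a finite interval.

## III. PROBLEM DESCRIPTION

Give agent $i$ a copy $p_i$ of the decision variable, and let $p=\mathrm{col}(p_1,\dots,p_N)$. Put $D=\mathrm{diag}(D_1,\dots,D_N)$, $d=\mathrm{col}(d_1,\dots,d_N)$, and

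$$
g(p)=\sum_i g_i(p_i),\qquad U_i(x)=\sum_k\max\{0,h_{ik}(x)\},
$$
$$
W(p)=\mathrm{col}\big(U_1(p_1),\dots,U_N(p_N)\big),\qquad X_2=\{p:Dp=d\}.
$$

*Assumption 6:*

1) The functions $g_i,h_{ik}:\mathbb H^n\to\mathbb R$ are convex, and each $D_i$ has full row rank.
2) Some $\hat x$ satisfies $D_i\hat x=d_i$ and $h_{ik}(\hat x)<0$ for all $i,k$.
3) QDOP (1) has an optimal solution.

*Assumption 7:* The graph $\mathcal G$ is undirected and connected.

Under these assumptions, (1) is equivalent to

$$
\min\ g(p)\qquad\text{s.t.}\quad h_i(p_i)\le0\ \ (1\le i\le N),\quad p\in X_2,\quad Lp=0. \tag{2}
$$

Fix an optimal solution $p^*$ of (2), with value $g^*$. For $y=(u,z)\in\mathbb R^N_{\ge0}\times\mathbb H^{Nn}$, define

$$
c(p)=(W(p),Lp),\qquad \Phi(p,y)=g(p)+\tfrac12\langle p,Lp\rangle+\langle y,c(p)\rangle. \tag{3}
$$

The augmented Lagrangian $\Phi$ is convex in $p$ and affine in $y$. A point $p\in X_2$ is feasible exactly when $c(p)=0$, and in that case $\Phi(p,y)=g(p)$ for every $y$.

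*Lemma 8:* Under Assumptions 6 and 7, there is $y^*=(u^*,z^*)$ such that

$$
\Phi(p,y^*)-g^*\ \ge\ \|W(p)\|_1+\tfrac12\langle p,Lp\rangle\ \ge\ 0\qquad\text{for all }p\in X_2. \tag{4}
$$

*Proof:* Lemma 3, applied to (2), gives $\lambda_{ik}\ge0$ and $z^*$ with
$$g(p)+\sum_{i,k}\lambda_{ik}h_{ik}(p_i)+\langle z^*,Lp\rangle\ge g^*\qquad\text{on }X_2.$$
Take $u_i^*=1+\sum_k\lambda_{ik}$. ∎

*Remark 9:* Assumption 12 of [1] also requires Lipschitz objectives and bounded sets $\{h_i\le0\}$, neither of which is needed here. It expresses Slater's condition through an interior point of $\{h_i\le0\}$. The strict inequalities are what is meant, since [1, (13)] divides by $-\max_{i,k}h_{ik}(\hat x)$. Nothing is lost by this reading. Slater's condition enters the proofs below only through (4), and Appendix B shows that (4) holds whenever the QNA has an equilibrium at all.

## IV. MAIN RESULTS

Let $Q=D^{\mathrm H}(DD^{\mathrm H})^{-1}D$, so that $P=I-Q$ is the orthogonal projection onto $\ker D$. Write
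$$K(p)=\|Dp-d\|_1,\qquad u\,\partial U(p)=\mathrm{col}\big(u_1\partial U_1(p_1),\dots,u_N\partial U_N(p_N)\big).$$
The QNA of [1, (19)] is

$$
\begin{cases}
\dot p\in-\alpha(t)P\big(\partial g(p)+u\,\partial U(p)+Lz\big)-Lp-\partial K(p),\\
\dot u=W(p),\qquad u(0)>0,\\
\dot z=\alpha(t)Lp,
\end{cases} \tag{5}
$$

where $\alpha(t)=0$ for $t<\tau$ and $\alpha(t)=1$ for $t\ge\tau$. Note that $u(t)\ge u(0)>0$. As in [1, (20)], an *equilibrium* is a point $(p,u,z)$ with $u>0$ and

$$
0\in P\big(\partial g(p)+u\,\partial U(p)+Lz\big)+\partial K(p),\qquad c(p)=0. \tag{6}
$$

In [1], the switching time $\tau$ is described as the "latest time to enter" $X_2$. The next definition makes this precise.

*Definition 10:* A *trajectory* is a locally absolutely continuous function on $[0,\infty)$ that satisfies (5) almost everywhere, for some $\tau\in[0,\infty]$. Its last entrance time is
$$t_{X_2}=\inf\{T\ge0: p(t)\in X_2\text{ for all }t\ge T\},\qquad \inf\emptyset=\infty.$$
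A *state solution* is a trajectory with $\tau=t_{X_2}$. This time is not assumed to be finite.

The function $K$ vanishes on $X_2$ and is invariant under translation by $\ker D$. Hence every $\kappa\in\partial K(p)$ satisfies
$$P\kappa=0,\qquad \langle\kappa,p-q\rangle\ge K(p)\quad\text{for all }q\in X_2.$$
Fix $\sigma>0$ such that $\|De\|_1\ge\sigma\|e\|$ for all $e\in(\ker D)^\perp$.

*Lemma 11:* Under Assumptions 6 and 7, a trajectory with $Lp(t)\to0$ has $t_{X_2}<\infty$.

*Proof:* Let $e=Q(p-p^*)$, so that $r=\|e\|$ is the distance from $p$ to $X_2$. Since $p-e\in X_2$, every $\kappa\in\partial K(p)$ satisfies $\langle\kappa,e\rangle\ge K(p)\ge\sigma r$. Since $Pe=0$, (5) gives

$$
r\dot r=\langle e,\dot p\rangle\le-\langle e,Lp\rangle-\sigma r\qquad\text{a.e.} \tag{7}
$$

For large $t$, it follows that $\dot r\le-\sigma/2$ almost everywhere on $\{r>0\}$. Thus $r$ reaches zero and stays there. ∎

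*Theorem 12:* Under Assumptions 6 and 7, every state solution of QNA (5), whatever its initial point, has $t_{X_2}<\infty$ and converges to an equilibrium $(\bar p,\bar u,\bar z)$. The point $\bar p$ is an optimal solution of QDOP (2). The same conclusion holds for every trajectory for which $\tau$ and $t_{X_2}$ are both finite.

*Proof:* *Step 1: The switch occurs.* Suppose that a state solution has $t_{X_2}=\infty$. Then $\dot p\in-Lp-\partial K(p)$ almost everywhere, so
$$\tfrac{\mathrm d}{\mathrm dt}\tfrac12\|p-p^*\|^2\le-\langle p,Lp\rangle.$$
Hence $p$ and $\dot p$ are bounded, and $\langle p,Lp\rangle$ is integrable and Lipschitz. Lemma 4 gives $Lp\to0$, which contradicts Lemma 11.

*Step 2: The gap inequality.* From now on let $t\ge\max\{\tau,t_{X_2}\}$, and write $y=(u,z)$. Since $p(t)\in X_2$, we have $\dot p=P\dot p$. Applying $P$ to the first line of (5) gives

$$
\dot p=-P\xi\ \ \text{for some }\xi\in\partial_p\Phi(p,y),\qquad \dot y=c(p). \tag{8}
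$$

For $q\in X_2$ and any dual point $v$, put $V_{q,v}(t)=\frac12\|p(t)-q\|^2+\frac12\|y(t)-v\|^2$. Because $P(p-q)=p-q$ and $\Phi$ is affine in $y$,
$$
\langle p-q,\dot p\rangle=\langle\xi,q-p\rangle\le\Phi(q,y)-\Phi(p,y),\qquad
\langle y-v,\dot y\rangle=\Phi(p,y)-\Phi(p,v).
$$
Adding these relations gives

$$
\dot V_{q,v}\le\Phi(q,y)-\Phi(p,v)\qquad\text{a.e.} \tag{9}
$$

*Step 3: Comparison with $(p^*,y^*)$.* By (9) and (4),

$$
\dot V_{p^*,y^*}\le-\gamma(t),\qquad\text{where }\gamma(t)=\Phi(p(t),y^*)-g^*\ge0. \tag{10}
$$

Thus $(p,y)$ is bounded and $\gamma$ is integrable. By (8) and Lemma 2, $\dot p$ is bounded and $\gamma$ is Lipschitz, so $\gamma\to0$ by Lemma 4. Now (4) gives $\dot y=c(p)\to0$.

Choose $t_k\to\infty$ with $(p(t_k),y(t_k))\to(\bar p,\bar y)$. Then $\bar p\in X_2$, $c(\bar p)=0$, and $g(\bar p)=\Phi(\bar p,y^*)=g^*$. Hence $\bar p$ is optimal.

*Step 4: Comparison with $(q,y^*)$.* Fix $q\in X_2$, and let $C$ be an upper bound for $V_{q,y^*}$. By (9) and (4), $\dot V_{q,y^*}\le\Phi(q,y)-g^*$. Therefore, for every $T>0$,
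$$
-C\le\int_0^T\big[\Phi(q,y(t_k+s))-g^*\big]\,\mathrm ds.
$$
Since $\dot y\to0$, we have $y(t_k+s)\to\bar y$ uniformly for $s\in[0,T]$. Thus $-C\le T[\Phi(q,\bar y)-g^*]$. As $T$ is arbitrary,

$$
\Phi(q,\bar y)\ge g^*=\Phi(\bar p,\bar y)\qquad\text{for all }q\in X_2. \tag{11}
$$

By Lemma 2, $0\in P\partial_p\Phi(\bar p,\bar y)$. Together with $c(\bar p)=0$, $0\in\partial K(\bar p)$, and $\bar u\ge u(0)>0$, this shows that $(\bar p,\bar y)$ is an equilibrium.

*Step 5: Comparison with $(\bar p,\bar y)$.* By (9) and (11), $\dot V_{\bar p,\bar y}\le g^*-\Phi(p,\bar y)\le0$. The function $V_{\bar p,\bar y}$ is therefore nonincreasing. It tends to zero along $t_k$, so $(p(t),y(t))\to(\bar p,\bar y)$. ∎

*Remark 13:* Step 4 is where the proof departs from [1], [8], and [9]. Those arguments identify the limit by controlling the primal velocity. This requires a second Lyapunov function, its nonsmooth derivative, and a weighting or estimate that makes the combined function decrease. Here the limit is identified from values of $\Phi$ alone, and no limit of subgradients is taken. The formula for $\partial U_i$, the explicit penalty threshold, and the correspondence between equilibria and optimal solutions [1, Lemma 15 and Theorems 16 and 20] are also not needed.

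*Remark 14:* A trajectory that converges to an equilibrium has $Lp\to0$, and so has $t_{X_2}<\infty$ by Lemma 11. Consequently, however a finite switching time is chosen, Theorem 12 covers every trajectory for which the conclusion of [1, Theorem 22] is true.

It remains to ask whether state solutions exist. The proof of [1, Theorem 19] computes $D\dot p$ without the term $-DLp$, which can push $p$ out of $X_2$. That computation becomes correct if the consensus term is projected:

$$
\dot p\in-\alpha(t)P\big(\partial g(p)+u\,\partial U(p)+Lz\big)-PLp-\partial K(p). \tag{12}
$$

The equilibria are unchanged, and the system is still distributed because $P$ is block diagonal.

*Theorem 15:* Let Assumptions 6 and 7 hold, and suppose that either

1) the matrices $D_i$ all have the same kernel, or
2) the first line of (5) is replaced by (12).

Let $\alpha$ switch when $p$ first reaches $X_2$. Then a solution exists from every initial point with $u(0)>0$. Every maximal solution is global, reaches $X_2$ by time $\mathrm{dist}(p(0),X_2)/\sigma$, and remains there. It is thus a state solution, and it converges to an equilibrium whose primal part is optimal for (2).

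*Proof:* In case 1), the diagonal blocks of $Q$ are equal, so $Q$ commutes with $L$ and $\langle e,Lp\rangle=\langle e,Le\rangle\ge0$. In case 2), this term is absent from (7). In both cases, $\dot r\le-\sigma$ almost everywhere on $\{r>0\}$, for either value of $\alpha$.

Lemma 5 applies for each fixed value of $\alpha$. While $\alpha=0$, we have $\|\dot p\|\le C(1+\|p\|)$ for a constant $C$, because $K$ is globally Lipschitz. Hence $(p,u,z)$ is bounded on bounded intervals, and the solution continues until $r=0$. This happens by time $r(0)/\sigma$.

After the switch, $r$ stays zero, so (8) holds in both cases. Inequality (10) bounds the solution on its interval of existence, and it is therefore global. Steps 2–5 use the dynamics only through (8), and they give the convergence. ∎

## V. ANALYTICAL EXAMPLE

*Example 16:* Take two agents joined by one edge, and let $x=(x_1,x_2)\in\mathbb H^2$. With $|\cdot|$ denoting the quaternion modulus, the data of agent 1 are

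$$
g_1(x)=64\,|2+2x_2-x_1|,\qquad h_1(x)=4\big(|2+2x_2-x_1|+|x_2|-3\big),
$$
$$
D_1=(0,\ 1),\qquad d_1=0.
$$

Agent 2 has the same data with $x_1$ and $x_2$ interchanged. The objectives are convex and Lipschitz, the sets $\{h_i\le0\}$ are bounded, and $h_i(0)=-4$. The only feasible point is $0$. Thus Assumptions 6 and 7 hold, as do all the assumptions of [1].

Start (5) at $p=0$, $u=(1,1)$, $z=0$. Appendix A proves the following statements.

1) For every finite switching time $\tau$, there is a trajectory along which the distance from $p(t)$ to $X_2$ grows exponentially.
2) There is no state solution in the sense of Definition 10.

If the switching time in [1] is read as the first entrance time, then 1) refutes Theorems 19, 21, and 22 of [1]. If it is read as the last entrance time, then [1, Theorem 22] holds by Theorem 12, while 2) refutes the existence assertion of [1, Theorem 21]. Some additional condition, such as those of Theorem 15, is therefore necessary for a guarantee of existence and convergence from every initial point.

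## VI. CONCLUSION

On the affine constraint set, the QNA of [1] is the saddle-point flow of an augmented Lagrangian. For solvable convex problems satisfying Slater's condition over an undirected connected graph, three uses of the gap inequality show that every state solution converges to an optimal equilibrium. State solutions of the original system need not exist. They exist from every initial point if the equality constraints have a common kernel or if the consensus term is projected.

## APPENDIX

### A. PROOF OF THE STATEMENTS IN EXAMPLE 16

While $\alpha=0$, the inequality in Step 1 forces $p\equiv0$, and then $u$ and $z$ are constant. So the system rests until time $\tau$, and it suffices to prove 1) for $\tau=0$.

We look for a real solution of the form
$$p_1=(a,b),\qquad p_2=(b,a),\qquad z_1=-z_2=\tfrac12(w,-w),\qquad u_1=u_2=\mu.$$
Put $s=2+2b-a$ and $h=4(|s|+|b|-3)$. Let $\mathrm{Sgn}$ be the subdifferential of the real absolute value. Then (5) reduces to

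$$
\dot a=\theta-w-(a-b),\qquad \dot b\in a-b-\mathrm{Sgn}(b),\qquad \dot w=2(a-b),\qquad \dot\mu=\max\{0,h\}, \tag{13}
$$

where $-\theta$ is the first component of an element of $\partial g_1(p_1)+\mu\,\partial U_1(p_1)$. The following values are admissible:

- $\theta=64$, if $s>0$ and $h<0$;
- any $\theta\in[0,64]$, if $s=0$;
- any $\theta\in[0,64+4\mu]$, if $s=0$ and $h>0$.

*Reaching $s=0$.* Use Lemma 5 to solve (13) with $\theta=64$, starting from $a=b=w=0$ and $\mu=1$, where $s=2$. In the box $0<s<5/2$, $|b|<1/2$, we have $h<0$ and $a-b=2+b-s\in(-1,3)$. Hence $|\dot b|\le4$ and $|\dot w|\le6$ there. As long as the solution is in the box and $t\le1/10$,
$$|b|\le2/5,\qquad |w|\le1,\qquad \dot s=2\dot b-\dot a\le8-(64-1-3)=-52.$$
The solution therefore leaves the box through $s=0$ at a time $t_1\le1/26$, with $|w(t_1)|\le1$. Within the box, $b<0$ implies $\dot b=a-b+1>0$. Thus $0\le b(t_1)\le2/5$.

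*Sliding along $s=0$.* For $t\ge t_1$, set
$$\rho=(1+b(t_1))\exp(t-t_1)\ge1,\qquad a=2\rho,\qquad b=\rho-1,$$
and define $w$ and $\mu$ by their equations in (13). Then $s=0$, $b\ge0$, and $\dot b=\rho=a-b-1$, so the inclusion for $b$ holds.

From $0\le\dot w=2(\rho+1)\le4\dot\rho$ we obtain $-1\le w\le4\rho-3$. The equation for $a$ thus requires
$$\theta=3\rho+1+w\in[0,7\rho].$$
This is admissible when $\rho\le8$. When $\rho\ge8$, we have $\dot\mu=h=4(\rho-4)\ge2\dot\rho>0$. Hence $\mu\ge2(\rho-8)$ and $64+4\mu\ge8\rho$, so $\theta$ is again admissible. We have constructed a trajectory whose distance to $X_2$ is $\sqrt2(\rho-1)$, which proves 1).

*Nonexistence.* A state solution would rest in $X_2$ before $\tau$ and lie in $X_2$ after $\tau$. It would therefore have $\tau=0$ and satisfy (8), with $p_1=(a_1,0)$ and $p_2=(0,a_2)$. As long as $0<|2-a_i|<3$ for $i=1,2$, system (8) is a smooth differential equation. By uniqueness, its solution has the real symmetric form above, with $b\equiv0$ and $\theta=64$. The estimate in the box shows that $a$ reaches $2$. However, $b\equiv0$ in (13) requires $|a|\le1$. This contradiction proves 2). ∎

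### B. THE SUBDIFFERENTIAL AND SLATER'S CONDITION

In the two examples below, $n=2$, $D_i=(0,1)$, and $d_i=0$ for every agent.

1) Definition 6 of [1] describes the subdifferential as a product of partial subdifferentials. This set can be larger than the one in [1, Proposition 10], and the convergence theorem requires the latter. Let $a,b$ be the first two real coordinates of $x_1$, and take $g_i=2|a-b|-a-b$ and $h_i=\|x\|-1$. Every partial subdifferential of $g_i$ at the origin contains $0$. With the product definition, $p=z=0$ would be a rest point, although it is not optimal.

2) An interior point of $\{h_i\le0\}$ is not sufficient without the strict inequalities. Take $g_i=\mathcal R(x_1)$ and $h_i=(\max\{0,\|x\|-1\})^2$. Then $\partial U_i=\{0\}$ wherever $U_i=0$. Summing the first components of (6) over the agents gives $N=0$, so there is no equilibrium.

3) Conversely, suppose that an equilibrium $(p^0,u^0,z^0)$ exists, and write the inclusion in (6) as $P\xi+\kappa=0$. Since $P\kappa=0$, both $P\xi$ and $\kappa$ vanish. From $\kappa=0$, the point $p^0$ minimizes $K$, so it lies in $X_2$ and is feasible. From $P\xi=0$, it minimizes $g(p)+\langle(u^0,z^0),c(p)\rangle$ on $X_2$, with minimum value $g(p^0)\ge g^*$. Hence (4) holds with $y^*=(u^0+\mathbf 1_N,z^0)$. ∎
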